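# Nonsmooth Continuous-Time Multiobjective Problems with Rough Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a normal minimum principle and pointwise Karush-Kuhn-Tucker conditions for multiobjective bottleneck problems with $m$ constraints, nonconvex Lipschitz data and a compact set of activities. Nothing is required of the gradients of the constraints. We assume instead that the right-hand side has sufficiently regular local times, and that at each instant some activity satisfies the constraints strictly. The first assumption holds for almost every $a$-Hölder right-hand side if $a<1/m$, and for Brownian paths if $m=1$. The multiplier is a nonatomic measure, equal to the marginal value of the resources in the instantaneous problems. If $a>1/m$, no $a$-Hölder right-hand side yields all these conclusions for all data. Under invexity the conditions are also sufficient.

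*Key words:* Continuous-time programming, multiobjective optimization, constraint qualifications, local time, regularization by noise.

## 1 Introduction

We study the multiobjective bottleneck problem

$$\left.\begin{aligned}&\text{Minimize}\quad \phi(x)=\Big(\int_0^T f_1(t,x(t))dt,\ldots,\int_0^T f_p(t,x(t))dt\Big)\\ &\text{subject to}\quad g(t,x(t))\le b(t)+\int_0^t K(t,\tau,x(\tau))d\tau\quad\text{a.e. in }[0,T],\\ &\qquad\qquad\quad\ x:[0,T]\to U\ \text{ measurable.}\end{aligned}\right\}\quad (P_b)$$

The set of activities $U\subset\mathbb R^n$ is nonempty and compact, and may be discrete. The maps $f:[0,T]\times\mathbb R^n\to\mathbb R^p$, $g:[0,T]\times\mathbb R^n\to\mathbb R^m$ and $K:[0,T]^2\times\mathbb R^n\to\mathbb R^m$ are locally Lipschitz in all their variables jointly. We call $(f,g,K,U)$ the *data*. The right-hand side $b:[0,T]\to\mathbb R^m$ is continuous and represents the external supply of $m$ resources.

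The linear scalar problem goes back to Bellman [5], and a nonlinear version to Farr and Hanson [16]. A basic question of the theory is whether an optimal plan is supported by prices for the resources. Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar [3] address it for nonsmooth multiobjective problems with $K=0$. They assume that some direction strictly decreases the active constraints, and they use Zalmai's transposition theorem [26]. That theorem needs an additional regularity hypothesis [1]. For instance, the problem of minimizing $-\int_0^1x(t)dt$ subject to $tx(t)\le0$ meets their qualification, but its pointwise multiplier $1/t$ is not integrable.

Later work for smooth problems with $K=0$ uses rank, Mangasarian-Fromovitz or asymptotic qualifications (see [23] and its references). When $K\ne0$, the constraints are of the mixed type studied in optimal control. Nonsmooth maximum principles for such constraints assume bounded slope or calmness conditions [9], [21]. The Dubovitskii-Milyutin theory dispenses with regularity, but its multipliers may be abnormal or degenerate [15], [4]. In another direction, Clarke [7] showed that a scalar program with finitely many inequalities has multipliers for almost every right-hand side, with an exceptional set that depends on the program.

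Our purpose is to show that a property of $b$ alone can replace every qualification on the gradients of $g$, for all data at once. We call $b$ *diffuse* if it is Hölder continuous and its local times satisfy estimate (1) below. We prove the following.

- Let $b$ be diffuse and let $\bar x$ be a weak efficient solution of $(P_b)$. Suppose that at each instant some activity uses strictly less than the resources available along $\bar x$. Then one normal multiplier gives both a minimum principle and the pointwise Karush-Kuhn-Tucker conditions, and it satisfies a marginal value formula (Theorem 3.3).
- If $b$ is diffuse and $K=0$, integrable Karush-Kuhn-Tucker multipliers exist at every local weak efficient solution, without the strict feasibility assumption (Corollary 3.4). If $K\neq0$, a singular part in the multiplier can be unavoidable (Example 3.5).
- Almost every $a$-Hölder function is diffuse if $a<1/m$ (Proposition 2.2). If $b$ is Lipschitz, or $a$-Hölder with $a>1/m$, then the conclusion of Theorem 3.3 fails for some data (Theorem 3.6).

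Thus the theorem does not cover smooth right-hand sides, and no such theorem valid for all data could.

The idea that averaging along an irregular path smooths a discontinuous function is taken from Davie [12] and Catellier and Gubinelli [6]. The use of fractional Brownian motion to prove such properties for almost every path follows Galeati and Gubinelli [17]. For one Brownian path, our Theorem 2.3 is close to the results of Bass and Burdzy [2] on local times along curves. Noise also enters the pathwise maximum principle of [14], which has smooth coefficients, and the stochastic one of [22], which allows a measurable drift. Neither concerns mixed constraints.

Section 2 contains the averaging results. Section 3 establishes the necessary conditions and examines their hypotheses. Section 4 treats sufficiency under invexity.

## 2 Preliminaries

We rescale time so that $T=1$. Inequalities between vectors, strict or not, hold componentwise. We write $e=(1,\ldots,1)$, and $|\cdot|$ is the maximum norm. For a nonnegative $\mathbb R^m$-valued measure $\Lambda$ we put $|\Lambda|=\sum_i\Lambda_i$. The *density* of $\Lambda$ means the density of its absolutely continuous part.

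**Generalized Gradients.** The symbols $\psi^0(u;d)$, $\partial\psi(u)$, $T_U(u)$ and $N_U(u)$ denote Clarke's directional derivative, gradient, tangent cone and normal cone [8]. They always refer to the variable $u\in\mathbb R^n$. The function $\psi^0(u;\cdot)$ is the support function of $\partial\psi(u)$, and the two cones are polar to each other. If $d\in T_U(u)$ and $\varepsilon_l\downarrow0$, there are $d_l\to d$ with $u+\varepsilon_ld_l\in U$.

**Local Times.** The *occupation measure* of $b$ on an interval $I$ is the image under $b$ of Lebesgue measure on $I$. If it has a density $L_I$, called the *local time*, then
$$\int_I\psi(b(t))dt=\int_{\mathbb R^m}\psi(s)L_I(s)ds$$
for every bounded Borel function $\psi$. For $\delta\in\{1,\frac12,\frac14,\ldots\}$, let $\mathcal D(\delta)$ be the family of dyadic subintervals of $[0,1]$ of length $\delta$.

**Definition 2.1** *The function $b$ is diffuse if there are $a,\kappa\in(0,1)$, $0\le\gamma<\kappa a(1-a)/4$ and $C$ such that $b$ is $a$-Hölder and has, for every $\delta$ and every $I\in\mathcal D(\delta)$, a local time satisfying*
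$$|L_I(s)-L_I(s')|\le C\,\delta^{1-am-\gamma}\left(\frac{|s-s'|}{\delta^a}\right)^{\kappa},\qquad s,s'\in\mathbb R^m.\tag{1}$$

The support of $L_I$ has diameter at most $C\delta^a$, so (1) also gives $L_I\le C\delta^{1-am-\gamma}$.

We understand "almost every" in the Hölder space $C^a([0,1];\mathbb R^m)$ in the sense of prevalence [20]. A property holds for almost every $b$ if it holds on a Borel set $S$ for which there is a random element $B$, with tight law, such that $b_0+B\in S$ almost surely for each $b_0\in C^a$. Let $B^H$ denote $m$-dimensional fractional Brownian motion of index $H$. For $H=1/2$ this is Brownian motion.

**Proposition 2.2** *(a) If $0<H<1/m$, $b_0$ is Lipschitz and $c>0$, then $b_0+cB^H$ is almost surely diffuse.*

*(b) If $0<a<1/m$, then almost every $b\in C^a([0,1];\mathbb R^m)$ is diffuse.*

PROOF. We use the classical moment method [18]. Whether $H$ or $a$ is given, we can choose the other one and $\kappa\in(0,1)$ so that
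$$0<a<H,\qquad H(m+2\kappa)<1,\qquad (H-a)(m+\kappa)<\kappa a(1-a)/4.$$
Fix $\kappa'\in(\kappa,1)$ and $\alpha>0$ such that $H(m+2\kappa')<1$ and
$$\gamma:=H(m+\kappa')+\alpha-a(m+\kappa)<\kappa a(1-a)/4.$$
Let $b=b_0+cB^H$ with $b_0\in C^a$. Then $b$ is almost surely $a$-Hölder.

By local nondeterminism [24], for $0=t_0<t_1<\cdots<t_q$ and $u_l\in\mathbb R^m$,
$$\operatorname{Var}\sum_{l=1}^q u_l\cdot\big(B^H(t_l)-B^H(t_{l-1})\big)\ge c_q\sum_{l=1}^q|u_l|^2(t_l-t_{l-1})^{2H},\qquad c_q>0.$$
For even $q$ and $I\in\mathcal D(\delta)$, Fourier inversion gives
$$E|L_I(s)-L_I(s')|^q\le C|s-s'|^{q\kappa'}\int_{I^q}\int_{\mathbb R^{mq}}\prod_l|\xi_l|^{\kappa'}\,\Big|E\,e^{i\sum_l\xi_l\cdot b(t_l)}\Big|\,d\xi\,dt.$$
As usual, the estimates are first applied to Gaussian smoothings of the occupation measure. Fatou's lemma and the Arzelà-Ascoli theorem then yield $L_I$ itself.

The drift $b_0$ does not affect the last modulus. Order the $t_l$ and put $u_l=\xi_l+\cdots+\xi_q$. Then $\prod|\xi_l|^{\kappa'}$ is bounded by a finite sum of products $\prod|u_l|^{\kappa'n_l}$, with $n_l\in\{0,1,2\}$ and $\sum n_l=q$. For each product, integration in $u$ gives at most $C\prod(t_l-t_{l-1})^{-H(m+\kappa'n_l)}$. All these exponents exceed $-1$, so
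$$E|L_I(s)-L_I(s')|^q\le C_q\big(\delta^{1-H(m+\kappa')}|s-s'|^{\kappa'}\big)^q.$$

Take $q$ with $q(\kappa'-\kappa)>m$ and $q\alpha>1$. By Kolmogorov's criterion, the $\kappa$-Hölder seminorm of $L_I$ on a fixed cube has $L^q$ norm at most $C\delta^{1-H(m+\kappa')}$. By the Borel-Cantelli lemma, this seminorm is almost surely $O(\delta^{1-H(m+\kappa')-\alpha})$ over all dyadic $I$. Since $b$ is bounded, (1) follows, and (a) is proved.

For fixed $a,\kappa,\gamma,C$, the functions satisfying (1) form a closed subset of $C^a$. The law of $B^H$ is tight in $C^a$ because $a<H$. This proves (b). ■

**Averages of Monotone Functions.** For $k\ge1$, let $\mathcal H_k$ be the class of Borel functions $h:[0,1]\times\mathbb R^m\to[-k,k]$ for which there is a nondecreasing $\omega:[0,1]\to[0,k]$ such that
$$h(t,s)\le h(t',s')+|\omega(t)-\omega(t')|\quad\text{whenever}\quad s'\ge s+k|t-t'|e.\tag{2}$$
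Each $\psi=h(t,\cdot)$ is nondecreasing, though possibly discontinuous. Its distributional gradient $D\psi$ is a nonnegative vector measure. For a cube $Q$ of centre $c$ and radius $\varrho$,
$$|D\psi|(Q)\le C\varrho^{m-1}\,[\psi(c+2\varrho e)-\psi(c-2\varrho e)].\tag{3}$$

**Theorem 2.3** *Let $b$ be diffuse and put $\chi=\kappa(1-a)-\gamma>0$. To each $h\in\mathcal H_k$ there corresponds a nonnegative $\mathbb R^m$-valued measure $\Lambda^h$ on $[0,1]$ such that*
$$|\Lambda^h|([t,t'])\le C(t'-t)^\chi,\qquad t\le t',\tag{4}$$
*where $C$ depends only on $k$ and $b$. Moreover, if $w:[0,1]\to\mathbb R^m$ is continuous or is a dyadic step function, then*
$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^1[h(t,b(t)+\varepsilon w(t))-h(t,b(t))]dt=\int w\cdot d\Lambda^h,\tag{5}$$
*uniformly with respect to $h\in\mathcal H_k$.*

PROOF. For a dyadic interval $E$ put $A_E(z)=\int_Eh(t,b(t)+z)dt$, and let $A=A_{[0,1]}$. We begin under an *interim hypothesis*: $A$ has a finite Lipschitz constant $M$. By monotonicity, every $A_E$ is then Lipschitz. The constants $C$ below do not depend on $M$.

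For $I\in\mathcal D(\delta)$, let $t_I$ be its left endpoint, $h_I=h(t_I,\cdot)$, and $\omega(I)$ the increment of $\omega$ between its endpoints. With $\rho=\delta^a$ and a large constant $R=R(k,b)$, put
$$o_I(z)=h_I(b(t_I)+z+R\rho e)-h_I(b(t_I)+z-R\rho e).$$
Compare $h_I$ with $h(t,\cdot)$ by (2), use the Hölder continuity of $b$, and integrate over $t\in I$. This gives
$$\sum_{I\in\mathcal D(\delta)}\delta\,o_I(z)\le A(z+2R\rho e)-A(z-2R\rho e)+2k\delta\le C(M+1)\rho.\tag{6}$$

For dyadic $J\subset I$ define
$$G_{I,J}(z)=\nabla_z\int_Jh_I(b(t)+z)dt=\int L_J(s-z)\,Dh_I(ds).$$
By (1) and (3), this function is continuous, with a modulus independent of $h$, and
$$|G_{I,I}(z)|\le C\delta^{1-a-\gamma}\le C\delta^\chi.\tag{7}$$
Let $\delta'\le\delta\le2\rho'$, where $\rho'=(\delta')^a$. We claim that
$$\sum_{I\in\mathcal D(\delta)}\ \sum_{J\in\mathcal D(\delta'),\,J\subset I}|G_{I,J}(z)-G_{J,J}(z)|\le C(M+1)(\delta')^{-\gamma}(\delta/\rho')^\kappa.\tag{8}$$

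To prove this, mollify $L_J$ at scale $\delta$. By (1), the resulting function $\tilde L$ satisfies
$$|L_J-\tilde L|+\delta|\nabla\tilde L|\le C(\delta')^{1-\gamma}(\rho')^{-m}(\delta/\rho')^\kappa.$$
Both $L_J(\cdot-z)$ and $\tilde L(\cdot-z)$ are supported in a cube $Q$ of centre $b(t_J)+z$ and radius $C\rho'$. By (2),
$$h_J(s-k\delta e)-\omega(I)\le h_I(s)\le h_J(s+k\delta e)+\omega(I).$$
If $R$ is large enough, this and (3) show that $\psi=h_I-h_J$ satisfies
$$|D\psi|(Q)\le C(\rho')^{m-1}[o_J(z)+\omega(I)],\qquad\int_Q|\psi|ds\le C\delta(\rho')^{m-1}o_J(z)+C(\rho')^m\omega(I).$$
Write $L_J=(L_J-\tilde L)+\tilde L$ and integrate by parts in the second term. We obtain
$$|G_{I,J}(z)-G_{J,J}(z)|\le C(\delta')^{-\gamma}(\delta/\rho')^\kappa\left[\frac{\delta'o_J(z)}{\rho'}+\frac{\delta'\omega(I)}{\delta}\right].$$
Now (8) follows from (6) at scale $\delta'$ and from $\sum_I\omega(I)\le k$.

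For $\delta$ not exceeding the length of $E$, put
$$A_E^\delta(z)=\sum_{I\in\mathcal D(\delta),\,I\subset E}\int_Ih_I(b(t)+z)dt.$$
By (2), $A_E(z-k\delta e)-k\delta\le A_E^\delta(z)\le A_E(z+k\delta e)+k\delta$. Hence $A_E^\delta\to A_E$ uniformly. For $\delta'=\delta/2$, the right side of (8) is at most $C(M+1)\delta^\chi$, which is summable over dyadic scales. So the gradients also converge uniformly, each $A_E$ is $C^1$, and
$$\sum_{I\in\mathcal D(\delta)}|\nabla A_I(z)-G_{I,I}(z)|\le C(M+1)\delta^\chi.\tag{9}$$
From (7) and (9) we get $M\le C\delta^{\chi-1}+C(M+1)\delta^\chi$. Fixing $\delta$ small gives $M\le C$.

*Removal of the interim hypothesis.* Mollify $h$ in $s$ with a kernel of radius $\sigma$. The result $h^\sigma$ lies in $\mathcal H_k$ and satisfies the interim hypothesis. Also
$$h^\sigma(t,s-\sigma e)\le h(t,s)\le h^\sigma(t,s+\sigma e).$$
Thus $A$ is a uniform limit of functions with Lipschitz constant $C$. All the preceding estimates therefore hold for $h$, with $M\le C$.

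Put $\Lambda^h(I)=\nabla A_I(0)\ge0$. This is additive on dyadic intervals, and it is $O(\delta^\chi)$ by (7) and (9). It therefore extends to a measure satisfying (4). By (9), for each $I$ the functions $\nabla A_I$ are equicontinuous as $h$ ranges over $\mathcal H_k$. This gives (5) for dyadic step functions. A continuous $w$ lies between two arbitrarily close step functions, so the general case follows by monotonicity. ■

The next theorem identifies the density of $\Lambda^h$.

**Theorem 2.4** *Let $b$ be diffuse, $h\in\mathcal H_k$, and $\lambda$ the density of $\Lambda^h$. For every $w\in\mathbb R^m$,*
$$\frac{h(t,b(t)+\varepsilon w)-h(t,b(t))}{\varepsilon}\longrightarrow\lambda(t)\cdot w\quad\text{in measure as }\varepsilon\downarrow0.$$

PROOF. Fix $w<w'$, and put $d=w'-w$ and
$$q_\varepsilon(t)=\varepsilon^{-1}[h(t,b(t)+\varepsilon w')-h(t,b(t)+\varepsilon w)].$$
It is enough to show that $q_\varepsilon\to d\cdot\lambda$ in measure, since the quotient in the statement is a difference of two such quotients. We shall prove
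$$\int_0^1(d\cdot\lambda-q_\varepsilon)_+\,dt\to0.\tag{10}$$

To see that this suffices, let $\Lambda^s$ be the singular part of $\Lambda^h$. By (5) and (10), $\int_I(q_\varepsilon-d\cdot\lambda)_+dt\to d\cdot\Lambda^s(I)$ for every dyadic $I$. There are finite unions of dyadic intervals with Lebesgue measure arbitrarily close to $1$ and arbitrarily small $|\Lambda^s|$-measure. Hence $(q_\varepsilon-d\cdot\lambda)_+\to0$ in measure as well.

Choose dyadic lengths $\delta,\delta'$ so that $\delta^{(1+3a)/4}$ is comparable to $\varepsilon$ and $\delta'$ is comparable to $\delta^{(1+a)/(2a)}$. With $\rho=\delta^a$ and $\rho'=(\delta')^a$, the bound on $\gamma$ gives, as $\varepsilon\downarrow0$,
$$\rho'/\varepsilon\to0,\qquad\delta^{-\gamma}(\varepsilon/\rho)^\kappa\to0,\qquad(\delta')^{-\gamma}(\delta/\rho')^\kappa\to0.\tag{11}$$
Below, $I$ ranges over $\mathcal D(\delta)$, and $J$ over the members of $\mathcal D(\delta')$ contained in $I$. By (8), (9) and (11),
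$$\sum_{I,J}|G_{I,J}(0)-\Lambda^h(J)|\to0.\tag{12}$$

Fix $\beta>0$ with $4\beta e<d$. Let $\psi_\sigma$ be a standard mollifier of radius $\sigma=\beta\varepsilon$, and put $h_I^\sigma=\psi_\sigma*h_I$. For small $\varepsilon$ we have $k\delta\le\sigma$. Then (2) gives, for $t\in I$,
$$q_\varepsilon(t)\ge\int_0^1(d-4\beta e)\cdot\nabla h_I^\sigma(b(t)+\varepsilon z_\tau)\,d\tau-\frac{2\omega(I)}{\varepsilon},$$
where $z_\tau$ runs along the segment from $w+2\beta e$ to $w'-2\beta e$. The integral of the last term over $[0,1]$ is at most $2k\delta/\varepsilon\to0$.

Fix a coordinate $i$, and let $c_I$ be the mean of $\lambda_i$ on $I$. These means converge to $\lambda_i$ in $L^1$, and $\beta$ is arbitrarily small. So (10) follows once we show, uniformly for bounded $z$, that
$$S:=\sum_I\int\big(c_I-\partial_ih_I^\sigma(s+\varepsilon z)\big)_+L_I(s)\,ds\to0.$$

Let $\nu_I$ be the signed measure $c_I\,ds-D_ih_I$, and define
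$$E_I=\{s:(\psi_\sigma*\nu_I)(s+\varepsilon z)>0\},\qquad\zeta_I(s')=\int_{E_I}\psi_\sigma(s+\varepsilon z-s')\,ds.$$
Then $0\le\zeta_I\le1$, the Lipschitz constant of $\zeta_I$ is at most $C/\sigma$, and
$$S=\sum_I\int\!\!\int_{E_I}\psi_\sigma(s+\varepsilon z-s')L_I(s)\,ds\,\nu_I(ds').$$
In this integral $|s-s'|\le C\varepsilon$. By (1), (3) and (6), replacing $L_I(s)$ by $L_I(s')$ costs at most
$$C\delta^{-\gamma}(\varepsilon/\rho)^\kappa\sum_I\delta\,[c_I+o_I(0)/\rho]\le C\delta^{-\gamma}(\varepsilon/\rho)^\kappa\to0.$$
Since $L_I=\sum_JL_J$, we obtain $S=\sum_{I,J}\int\zeta_IL_J\,d\nu_I+o(1)$.

On the support of $L_J$, the function $\zeta_I$ differs from $\zeta_I(b(t_J))$ by at most $C\rho'/\sigma\to0$. The sum $\sum_{I,J}\int L_J\,d|\nu_I|$ stays bounded by (12). Using (12) again, and then $\Lambda_i^h\ge\lambda_i\,dt$, we find
$$S\le\sum_{I,J}\Big(\int L_Jd\nu_I\Big)_++o(1)=\sum_{I,J}\big(c_I\delta'-\Lambda_i^h(J)\big)_++o(1)\le\sum_I\int_I|c_I-\lambda_i|dt+o(1).$$
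The right side tends to zero. ■

## 3 Necessary Conditions

A feasible $\bar x$ is a *weak efficient solution* of $(P_b)$ if no feasible $x$ satisfies $\phi(x)<\phi(\bar x)$. Write
$$y_x(t)=\int_0^tK(t,\tau,x(\tau))d\tau.$$
These functions are Lipschitz, with a constant independent of $x$.

We first apply Section 2 to a family of finite-dimensional programs.

**Lemma 3.1** *Let $b$ be diffuse and $r=b+y$, where $g(\cdot,u)-y$ is $k$-Lipschitz for each $u\in U$. Let $\ell(t,u)$ be locally Lipschitz in $u$. Suppose that, for some nondecreasing $\omega:[0,1]\to[0,k]$,*
$$|\ell(t,u)|\le k,\qquad|\ell(t,u)-\ell(t',u)|\le|\omega(t)-\omega(t')|,\qquad u\in U.$$
*Put*
$$v(t,s)=\min\{\ell(t,u):u\in U,\ g(t,u)\le s\},\tag{13}$$
*with the value $k$ if no $u$ qualifies. Then $h(t,s)=-v(t,s+y(t))$ belongs to $\mathcal H_k$. If $\lambda$ is the density of $\Lambda^h$, then for almost every $t$, each minimizer $u$ in (13) with $s=r(t)$ satisfies*
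$$0\in\partial\ell(t,u)+\sum_{i=1}^m\lambda_i(t)\partial g_i(t,u)+N_U(u),\qquad\lambda_i(t)[g_i(t,u)-r_i(t)]=0\quad\text{for all }i.$$

PROOF. If $s'\ge s+k|t-t'|e$ and $g(t,u)\le s+y(t)$, then $g(t',u)\le s'+y(t')$. This gives (2). The function $v$ is lower semicontinuous in $s$, and jointly so except at the countably many times where $\omega$ jumps. Hence it is Borel, and $h\in\mathcal H_k$.

By Theorem 2.4 and a diagonal argument, there is a sequence $\varepsilon_l\downarrow0$ such that, for almost every $t$,
$$\varepsilon_l^{-1}[v(t,r(t)+\varepsilon_lw)-v(t,r(t))]\to-\lambda(t)\cdot w\quad\text{for all }w\in\mathbb Q^m.$$
Fix such a $t$, a minimizer $u$ and $d\in T_U(u)$. Take $d_l\to d$ with $u+\varepsilon_ld_l\in U$. Let $w\in\mathbb Q^m$ satisfy $w_i>g_i^0(t,u;d)$ for each active index $i$. For large $l$, the point $u+\varepsilon_ld_l$ is admissible in (13) with $s=r(t)+\varepsilon_lw$. Therefore
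$$-\lambda(t)\cdot w\le\ell^0(t,u;d).$$
The inactive components of $w$ are arbitrary, so the corresponding $\lambda_i(t)$ vanish. Letting the active components decrease, we get
$$\ell^0(t,u;d)+\sum_i\lambda_i(t)g_i^0(t,u;d)\ge0\qquad\text{for all }d\in T_U(u).$$
The left side is the support function of the compact convex set $\partial\ell+\sum_i\lambda_i\partial g_i$. By separation, this set meets $-N_U(u)$. ■

Now fix a feasible $\bar x$, and let $r=b+y_{\bar x}$ be the resources available along it. We use the following assumption.

**(S)** *For each $t\in[0,1]$ there is $u\in U$ with $g(t,u)<r(t)$.*

This holds, for example, if $0\in U$, $g(t,0)=0$, $K\ge0$ and $b>0$. The activity $u$ may be far from $\bar x(t)$, so (S) says nothing about the constraints near the solution. By compactness, (S) implies that the sets
$$F_w(t)=\{u\in U:g(t,u)\le r(t)+w(t)\}$$
are nonempty whenever $w$ is continuous and $\|w\|_\infty$ is small.

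For $\theta=(\mu,\Lambda)$, with $\mu\in\mathbb R^p_+$ and $\Lambda$ a finite nonnegative $\mathbb R^m$-valued measure on $[0,1]$, define
$$\ell_\theta(t,u)=\sum_{j=1}^p\mu_jf_j(t,u)-\int_{(t,1]}K(\tau,t,u)\cdot d\Lambda(\tau).$$
This is the weighted cost of the activity $u$, less the value of the resources it produces later. Let $v_\theta$ be the corresponding function (13). By Fubini's theorem,
$$\int_0^1\ell_\theta(t,x(t))dt=\mu\cdot\phi(x)-\int y_x\cdot d\Lambda.\tag{14}$$
Let $\Theta$ be the set of such pairs with $\sum_j\mu_j+|\Lambda|([0,1])=1$. It is convex, and it is compact and metrizable in the weak* topology. For small continuous $w$, put
$$\Psi(\theta,w)=\int_0^1[v_\theta(t,r(t)+w(t))-\ell_\theta(t,\bar x(t))]dt+\int w\cdot d\Lambda.$$

The next lemma takes the place of a transposition theorem.

**Lemma 3.2** *Let $\bar x$ be a weak efficient solution satisfying (S). For each sufficiently small continuous $w$ there is $\theta\in\Theta$ with $\Psi(\theta,w)\ge0$.*

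PROOF. Let $\mathcal A\subset\mathbb R^p\times C([0,1];\mathbb R^m)$ consist of the pairs
$$\big(\phi(x)-\phi(\bar x),\ y_{\bar x}+w-y_x\big),$$
where $x$ ranges over the measurable selections of $F_w$. If both entries were strictly negative, $x$ would be feasible and $\phi(x)<\phi(\bar x)$. So the closure of $\mathcal A$ misses the open cone of strictly negative pairs.

This closure is convex. Indeed, take two selections $x_1,x_2$ and $\alpha\in(0,1)$. Let $x^N$ equal $x_1$ on the first fraction $\alpha$ of each interval $[l/N,(l+1)/N]$, and $x_2$ elsewhere. Then $\phi(x^N)$ and $y_{x^N}(t)$ converge to the corresponding convex combinations. The convergence is uniform in $t$, because the $y_{x^N}$ have a common Lipschitz constant.

By the Hahn-Banach theorem, some $\theta\in\Theta$ is nonnegative on $\mathcal A$. Choose a measurable selection $x$ that minimizes $\ell_\theta(t,\cdot)$ on $F_w(t)$, and apply (14). ■

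We can now prove the main result.

**Theorem 3.3** *Let $b$ be diffuse. For any data, let $\bar x$ be a weak efficient solution of $(P_b)$ satisfying (S). Then there is $\theta=(\mu,\Lambda)$, with $\mu\ge0$, $\sum_j\mu_j=1$ and $\Lambda\ge0$, for which the following hold. Here $\lambda\in L^1([0,1];\mathbb R^m_+)$ is the density of $\Lambda$.*

*(i) (Minimum principle.) For almost every $t$,*
$$\ell_\theta(t,\bar x(t))=\min\{\ell_\theta(t,u):u\in U,\ g(t,u)\le r(t)\}.$$

*(ii) (Karush-Kuhn-Tucker conditions.) For almost every $t$,*
$$0\in\partial\ell_\theta(t,\bar x(t))+\sum_{i=1}^m\lambda_i(t)\partial g_i(t,\bar x(t))+N_U(\bar x(t)),$$
$$\lambda_i(t)[g_i(t,\bar x(t))-r_i(t)]=0,\qquad i=1,\ldots,m.$$

*(iii) (Marginal values.) For every continuous $w:[0,1]\to\mathbb R^m$,*
$$\int w\cdot d\Lambda=\lim_{\varepsilon\downarrow0}\int_0^1\frac{v_\theta(t,r(t))-v_\theta(t,r(t)+\varepsilon w(t))}{\varepsilon}\,dt.$$
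*For constant $w$, the integrand converges in measure to $\lambda\cdot w$.*

*(iv) (Regularity.) $|\Lambda|([t,t'])\le C(t'-t)^\chi$ for $t\le t'$, where $\chi>0$ depends only on $b$, and $C$ only on $b$ and the data.*

PROOF. For $\theta\in\Theta$, the functions $\ell_\theta$ are uniformly bounded on $[0,1]\times U$. They satisfy the hypothesis of Lemma 3.1 with $\omega(t)=C(t+|\Lambda|([0,t]))$. Thus all the functions
$$h_\theta(t,s)=-v_\theta(t,s+y_{\bar x}(t))$$
lie in one class $\mathcal H_k$, with $k$ depending only on the data. Put $\Gamma_\theta=\Lambda^{h_\theta}$. By Theorem 2.3, for each continuous $w$,
$$\frac{\Psi(\theta,\varepsilon w)-\Psi(\theta,0)}{\varepsilon}\longrightarrow P(\theta,w):=\int w\cdot d(\Lambda-\Gamma_\theta)\quad\text{uniformly on }\Theta.\tag{15}$$

*Choice of the multiplier.* For small $w$, the function $\Psi(\cdot,w)$ is concave, because $v_\theta(t,r(t)+w(t))$ is a minimum of linear functions of $\theta$. It is also continuous. Indeed, if $\theta_l\to\theta$ and $t$ is not an atom of $\Lambda$, then $\ell_{\theta_l}(t,\cdot)\to\ell_\theta(t,\cdot)$ pointwise. These functions have a common Lipschitz constant on $U$, so the convergence is uniform there, and dominated convergence applies. By (15), $P(\cdot,w)$ is continuous for every continuous $w$.

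Since $\bar x$ is feasible, $\Psi(\cdot,0)\le0$. By Lemma 3.2, the set
$$\Theta_0=\{\theta\in\Theta:\Psi(\theta,0)=0\}$$
is nonempty. It is compact and convex, and its elements are exactly the $\theta\in\Theta$ satisfying (i). On $\Theta_0$, the function $P(\cdot,w)=\lim\varepsilon^{-1}\Psi(\cdot,\varepsilon w)$ is concave.

Fix $w$. For small $\varepsilon$, Lemma 3.2 gives $\theta_\varepsilon$ with $\Psi(\theta_\varepsilon,\varepsilon w)\ge0\ge\Psi(\theta_\varepsilon,0)$. By (15), $\Psi(\theta_\varepsilon,0)\to0$ and $\liminf P(\theta_\varepsilon,w)\ge0$. Any cluster point $\theta$ therefore lies in $\Theta_0$ and satisfies $P(\theta,w)\ge0$.

Since $P$ is linear and continuous in $w$, the minimax theorem [25] gives
$$\max_{\theta\in\Theta_0}\inf_wP(\theta,w)=\inf_w\max_{\theta\in\Theta_0}P(\theta,w)\ge0.$$
So a single $\theta\in\Theta_0$ satisfies $P(\theta,\cdot)\equiv0$, that is,
$$\Lambda=\Gamma_\theta.\tag{16}$$
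Now (ii) follows from (i) and Lemma 3.1, (iii) from Theorems 2.3 and 2.4, and (iv) from (4). In particular, $\Lambda$ has no atoms.

*Normality.* Put $N(t)=\sum_j\mu_j+|\Lambda|((t,1])$, so that $N(0)=1$ and $N(1)=\sum_j\mu_j$. If $N(t)>0$, then
$$\theta'=(\mu,\Lambda|_{(t,1]})/N(t)$$
belongs to $\Theta$, and $\ell_\theta(\tau,\cdot)=N(t)\ell_{\theta'}(\tau,\cdot)$ for $\tau\ge t$. By (S) and (5), applied to functions $w$ vanishing on $[0,t]$, we have $\Gamma_\theta=N(t)\Gamma_{\theta'}$ on $(t,1]$. Hence (16) and (4) give, for $t'>t$,
$$N(t)-N(t')=|\Gamma_\theta|((t,t'])\le C(t'-t)^\chi N(t).$$
This is also true if $N(t)=0$. Choose an integer $q$ with $Cq^{-\chi}\le1/2$. Then $N(t)\le2N(t+1/q)$ for $t\le1-1/q$, so $\sum_j\mu_j\ge2^{-q}$. Dividing $\theta$ by $\sum_j\mu_j$ preserves (i)-(iii) and multiplies the constant in (iv) by at most $2^q$. ■

**Remark:** The theorem does not work by making a classical qualification generic. Let $E\subset\mathbb R$ and its complement both meet every interval in positive measure, and put $g(u)=\int_0^u1_E$. Then $0\in\partial g(u)$ for every $u$. The Mangasarian-Fromovitz condition thus fails whenever the constraint is active, whatever $b$ may be.

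For problems without memory, such as those of [3], we can omit (S) and treat local solutions.

**Corollary 3.4** *Let $b$ be diffuse, let $f$ and $g$ be locally Lipschitz in $(t,u)$, and let $X$ be open in $L^\infty([0,1];\mathbb R^n)$. Let $\bar x$ be a local weak efficient solution, in the $L^\infty$ norm, of the problem of minimizing $\phi$ over $x\in X$ subject to $g(t,x(t))\le b(t)$ a.e. Then there are $\mu\in\mathbb R^p_+\setminus\{0\}$ and $\lambda\in L^1([0,1];\mathbb R^m_+)$ such that, for almost every $t$,*
$$0\in\sum_j\mu_j\partial f_j(t,\bar x(t))+\sum_i\lambda_i(t)\partial g_i(t,\bar x(t)),\qquad\lambda_i(t)[g_i(t,\bar x(t))-b_i(t)]=0\quad\text{for all }i.$$

PROOF. For small $\varepsilon>0$, the function $\bar x$ is weak efficient among the measurable selections of
$$F(t)=\{u:|u-\bar x(t)|\le\varepsilon,\ g(t,u)\le b(t)\}.$$
As in Lemma 3.2, the image of these selections under $\phi$ has convex closure. Separation and measurable selection give $\mu\in\mathbb R^p_+\setminus\{0\}$ such that $\bar x(t)$ minimizes $\mu\cdot f(t,\cdot)$ on $F(t)$ for almost every $t$.

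Cover the essential range of $\bar x$ by finitely many balls $B_l$ of radius $\varepsilon/4$. Let $U_l$ be the concentric closed balls of radius $\varepsilon/2$. Lemma 3.1, with $U=U_l$, $y=0$ and $\ell=\mu\cdot f$, provides integrable functions $\lambda^l$. For almost every $t$ with $\bar x(t)\in B_l$, the point $\bar x(t)$ is a minimizer in (13) and lies in the interior of $U_l$. Put $\lambda(t)=\lambda^l(t)$ for the first such $l$, and use $\partial(\mu\cdot f)\subset\sum_j\mu_j\partial f_j$. ■

**Sharpness.** We show first that, for problems with memory, the measure $\Lambda$ cannot be replaced by a function.

**Example 3.5** Let $m=p=1$ and let $b$ be any diffuse function. Choose $c$ with $L_{[0,1]}(c)>0$, and $c_0<\min b$. Put
$$U=[0,1]\times\{0,1\},\qquad f=\tfrac12u_1^2-u_2,\qquad g=c_0+(c-c_0)u_2,\qquad K=u_1.$$
Here $u_1$ is an investment, and $u_2$ switches on a machine that needs the resource level $c$. After optimizing over $x_2$, the cost is
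$$\tfrac12\int_0^1x_1^2\,dt-\operatorname{meas}\{t:b(t)+y_x(t)\ge c\}.$$
This is weakly lower semicontinuous in $x_1\in L^2$, so a solution $\bar x$ exists. It satisfies (S).

Let $\Lambda$ be given by Theorem 3.3. For $s\ge c_0$, the function $v_\theta(t,s)+1_{\{s\ge c\}}$ does not depend on $s$. Hence (iii) shows that $\lambda=0$, that $\{r=c\}$ is a null set, and that
$$\Lambda([0,1])=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\operatorname{meas}\{t:c-\varepsilon\le r(t)<c\}.$$
By (i), $\bar x_1(t)=\min\{1,\Lambda((t,1])\}$. If $\Lambda$ were zero, then $r=b$, and the limit would be $L_{[0,1]}(c)>0$, a contradiction. So $\Lambda$ is a nonzero singular measure, namely the local time of $r$ at the level $c$, and $\bar x_1\not\equiv0$.

The constraint is inactive almost everywhere. A multiplier given by a function would therefore vanish by complementarity, and stationarity would force $\bar x_1\equiv0$.

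**Remark:** Assumption (S) cannot be dropped when $K\ne0$. Let $m=p=1$, and let $b$ be diffuse and attain its minimum at some $t_*>0$. Take $U=[-1,1]$, $f=u$, $K=-u^2$ and $g\equiv\min b$. This convex problem has a solution, and every feasible $x$ vanishes on $[0,t_*]$. But $u=0$ does not minimize $u+\Lambda((t,1])u^2$ on $U$, so (i) fails.

Finally, the exponent $1/m$ is the exact threshold.

**Theorem 3.6** *Let $b$ be continuous. Suppose that the conclusion of Theorem 3.3 holds for all data with $p=1$ and $K=0$, at all solutions satisfying (S). Then $b$ is not Lipschitz, and its occupation measure $\nu$ on $[0,1]$ is absolutely continuous. In particular, $b$ is not $a$-Hölder for any $a>1/m$.*

PROOF. If $b$ is Lipschitz, take $U=[-1,1]\cup\{2\}$, $f=u$ and $g_i(t,u)=b_i(t)+u^2(3-2u)$ for all $i$. The admissible activities are $0$ and $2$, and the latter is strictly admissible. The solution is $\bar x=0$, and (ii) reads $0=1$.

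For the second assertion we use three known results. Let $\mathcal F$ be the Lipschitz-free space over $\mathbb R^m$. It is the closed span of the point evaluations on the space of Lipschitz functions vanishing at $0$, and that space is its dual.

- The space $\mathcal F$ is weakly sequentially complete [10].
- Each element of $\mathcal F$ has the form $\psi\mapsto\int\Phi\cdot\nabla\psi\,ds$ with $\Phi\in L^1(\mathbb R^m;\mathbb R^m)$ [11].
- If an $m\times m$ matrix-valued measure $\mathbf M$ has divergence-free rows, then $d\mathbf M/d|\mathbf M|$ is a singular matrix almost everywhere with respect to the singular part of $|\mathbf M|$ [13, Theorem 1.1].

The last result is applied as in the converse of Rademacher's theorem in [13].

Let $\psi$ be $k$-Lipschitz on $\mathbb R^m$. Let $U$ be a cube containing $b([0,1])$ in its interior, and put $g(t,u)=u$ and $f(t,u)=\psi(u)-k\,e\cdot u$. Since $f$ is nonincreasing in $u$, the function $\bar x=b$ is a solution. It satisfies (S), and $v_\theta(t,s)=f(t,s)$ for $s\in U$. Let $e_i$ be the $i$th coordinate vector. By (iii),
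$$Z_{i,N}(\psi)=N\int[\psi(s+e_i/N)-\psi(s)]\,d\nu(s)$$
converges as $N\to\infty$.

The functionals $Z_{i,N}$ belong to $\mathcal F$. Since $\psi$ was arbitrary, they form a weakly Cauchy sequence. Its limit is therefore represented by some $\Phi_i\in L^1$. For $\psi\in C_c^\infty$ we obtain
$$\int\partial_i\psi\,d\nu=\int\Phi_i\cdot\nabla\psi\,ds.$$
Thus the matrix measure with rows $e_i\nu-\Phi_i\,ds$ is divergence-free. Its singular part is the identity matrix times the singular part of $\nu$, which must therefore vanish.

If $b$ were $a$-Hölder with $a>1/m$, its range would have Hausdorff dimension at most $1/a<m$, and $\nu$ would be singular. ■

## 4 Sufficient Conditions

We say that the data are *invex at $\bar x$* if, for almost every $t$ and each $u\in U$, there is $\eta(t,u)\in T_U(\bar x(t))$ such that
$$\psi(u)-\psi(\bar x(t))\ge\psi^0(\bar x(t);\eta(t,u))\tag{17}$$
for each of the functions $\psi=f_j(t,\cdot)$, $g_i(t,\cdot)$ and $-K_i(\tau,t,\cdot)$, $\tau\in[t,1]$.

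The usual invexity argument, as in [3], requires the multiplier to be a function. The marginal value formula supplies this.

**Theorem 4.1** *Let $\bar x$ be feasible and satisfy (S), and let the data be invex at $\bar x$. Suppose that $\theta=(\mu,\Lambda)$, with $\mu\ge0$, $\mu\ne0$ and $\Lambda\ge0$, satisfies (i)-(iii) of Theorem 3.3. Then $\Lambda=\lambda\,dt$, and $\bar x$ minimizes $\mu\cdot\phi$ on the feasible set. Hence $\bar x$ is weak efficient, and it is properly efficient in Geoffrion's sense if $\mu>0$.*

PROOF. By Fatou's lemma, (17) also holds for $\psi=\ell_\theta(t,\cdot)$. Together with (ii), this shows that $\bar x(t)$ minimizes $\ell_\theta(t,\cdot)+\lambda(t)\cdot g(t,\cdot)$ on $U$ for almost every $t$. By complementarity,
$$\ell_\theta(t,u)\ge\ell_\theta(t,\bar x(t))-\lambda(t)\cdot(s-r(t))\quad\text{whenever }u\in U,\ g(t,u)\le s.\tag{18}$$
Take $s=r(t)+\varepsilon e$. Then (i) and (iii) give $|\Lambda|([0,1])\le\int_0^1e\cdot\lambda\,dt$. So $\Lambda$ has no singular part.

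Now let $x$ be feasible. Apply (18) with $u=x(t)$ and $s=b(t)+y_x(t)$, and integrate. By (14), the terms containing $y_x$ and $y_{\bar x}$ cancel, leaving $\mu\cdot\phi(x)\ge\mu\cdot\phi(\bar x)$. Weak efficiency follows. Minimizers of a weighted sum with positive weights are properly efficient [19]. ■

Combining Theorems 3.3 and 4.1, we obtain a characterization.

**Corollary 4.2** *Let $b$ be diffuse, let $\bar x$ be feasible and satisfy (S), and let the data be invex at $\bar x$. Then $\bar x$ is a weak efficient solution of $(P_b)$ if and only if (i)-(iii) hold for some $\mu\in\mathbb R^p_+\setminus\{0\}$ and $\Lambda=\lambda\,dt$ with $\lambda\in L^1([0,1];\mathbb R^m_+)$.*
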